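# Near-Optimal Certified Robustness for Sensing-Reasoning Pipelines via Noise Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing-reasoning pipeline passes the outputs of $n$ Gaussian-smoothed sensors to a reasoning component, such as a Markov logic network (MLN). It is certified by showing that the reasoning component is constant on a box of sensor outputs. Exact verification of this property is intractable, and the known relaxations have no approximation guarantee.

We show that this step can be avoided for every reasoning component. Any pipeline can be compiled into a single smoothed classifier that certifies $\ell_2$ radius $(1-\varepsilon)r$ wherever an exact box verifier would certify a given radius $r$. For fixed $\varepsilon$ this takes polynomially many inference calls, independently of the input dimension. With $N$ calls, the fraction of the radius retained is $(1-o(1))\sqrt{\ln N/\ln(nN)}$. We prove that this fraction is optimal for Gaussian smoothing, including the leading constant. When $N=n^{o(1)}$, it is optimal among all black-box methods. These results also determine the largest factor by which reasoning over smoothed sensors can improve on the best vanilla smoothed classifier: it is asymptotically $\sqrt{1+\ln n/\ln N}$.

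## 1 Introduction

Randomized smoothing [2] certifies large models, but only at small radii. To enlarge these radii with domain knowledge, Yang et al. [1] introduced certification for the *sensing-reasoning pipeline*. Each sensor is smoothed and certified separately, which confines its output to an interval. A verifier then bounds the output of an MLN over the product of these intervals.

The second step is the bottleneck. Yang et al. reduce counting to it and give a Lagrangian relaxation that uses an inference oracle. Manginas et al. [4] show that the exact problem is $\mathsf{NP}^{\#\mathsf P}$-hard for probabilistic logical reasoning. Later methods use other relaxations [4, 5] or drop the two-step certificate [6]. To our knowledge, none is guaranteed to recover any fixed fraction of the radius of an exact verifier. It has also been unclear how far an exact verifier could improve on vanilla smoothing.

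We address both issues through three questions.

*1. Which limits apply to every certification method?* (Section 3) An efficient method must be allowed to modify the classifier, as smoothing itself does. Even with this freedom, a black-box method needs $n^{(1-o(1))\gamma^2}/4$ inference calls to retain a fraction $\gamma$ of the radius.

*2. Does an inference oracle suffice to match an exact verifier?* (Section 4) Our main result is that it does, up to any factor $1-\varepsilon$. We split each sensor's noise into two parts and move one part outside the reasoning component. A dimension-free tail inequality shows that the resulting random sensor outputs stay in the box. Certification then requires no optimization over the box, and it remains sound under approximate inference.

*3. How much can reasoning after smoothing improve the certified radius?* (Section 5) With $N$ samples per model, the improvement over the best vanilla smoothed classifier is at most $(1+o(1))\sqrt{1+\ln n/\ln N}$, for all data, sensors and rules. An MLN with $n$ rules attains this factor.

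Section 2 sets up the model, and the appendices contain the proofs deferred from the main text.

## 2 Smoothed Sensing with Logical Reasoning

### 2.1 Sensing-Reasoning Pipelines

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $P_th(x)=\mathbb E\,h(x+\sqrt t\,\xi)$. All functions are measurable, and all balls are open and Euclidean.

A pipeline has base sensors $h_1,\dots,h_n:\mathbb R^d\to[0,1]$ and noise levels $\sigma_i>0$. We exclude sensors that are almost everywhere $0$ or almost everywhere $1$. The smoothed output and the *score* of sensor $i$ are
$$p_i=P_{\sigma_i^2}h_i,\qquad u_i=\sigma_i\Phi^{-1}(p_i).$$

**Fact 1** ([2]; [3, Lemma 2]). *For every such $h$ and every $\sigma>0$, the function $\sigma\Phi^{-1}(P_{\sigma^2}h)$ is 1-Lipschitz.*

Scores and outputs determine each other, so we treat the *reasoning component* as an arbitrary map $R:\mathbb R^n\to\mathcal Y$ from scores to a finite label set. The pipeline predicts $R(u(x))$. An *inference call* is one evaluation of $R$.

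**Examples.** In the MLN of [1], sensor $i$ gives a Boolean variable the weight $\ln(p_i/(1-p_i))$, and $R$ thresholds a marginal. In a *circuit pipeline*, as in [4], independent Bernoulli$(p_i)$ bits enter a Boolean circuit, and $R$ returns the likelier output.

### 2.2 Vanilla Smoothing

Let $f$ be a base classifier, possibly randomized. Its smoothed classifier at noise level $\tau$ returns the likeliest value of $f(x+\tau\xi)$. If that value has probability $p>1/2$, Fact 1 shows that the prediction is constant within distance $\tau\Phi^{-1}(p)$.

Fix $\alpha\in(0,1/6]$. The procedure $\mathrm{Certify}(f,\tau,N)$ of [2] guesses a label, here from one sample. It then computes a Clopper–Pearson lower bound $\underline p$ from $N$ further samples. If $\underline p>1/2$, it returns the label and the radius $\tau\Phi^{-1}(\underline p)$. The bound $\underline p$ is invalid with probability at most $\alpha$.

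The largest possible value of $\underline p$ is $\alpha^{1/N}$, attained when all samples agree. Put $B_N=\Phi^{-1}(\alpha^{1/N})$. We consider only sample sizes with $B_N>0$. Since $1/(2N)\le 1-\alpha^{1/N}\le \ln(1/\alpha)/N$, the usual Gaussian tail bounds give
$$2\ln N-O(\ln\ln(N/\alpha))\le B_N^2\le 2\ln N. \tag{1}$$

### 2.3 The Ideal Certificate

To certify radius $r$ in the framework of [1], one computes a confidence interval for each $p_i(x)$ from $N_0$ samples. In score coordinates, each interval is then widened by $r$ on both sides.

A lower confidence bound that is monotone in the samples never exceeds $\alpha^{1/N_0}$. Indeed, a Bernoulli variable with any larger mean produces $N_0$ ones with probability more than $\alpha$. Upper bounds are symmetric. So, writing $B=B_{N_0}$, the product of valid widened intervals always contains
$$\mathrm{Box}_r(x)=\prod_{i=1}^n\Big(\min\{u_i(x),\sigma_iB\}-r,\ \ \max\{u_i(x),-\sigma_iB\}+r\Big).$$

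**Definition 1 (Ideal certificate).** The pair $(x,y)$ is *ideally certified at radius $r$* if $R\equiv y$ on $\mathrm{Box}_r(x)$.

Every valid certificate obtained in this way implies the ideal one, whether the verifier is a relaxation or an exact solver with unlimited time.

*Remark.* If $r>\sigma_iB$, the $i$-th interval contains $0$ at every input. If this holds for all $i$, at most one label can ever be certified. Table 1 of [1] reports certificates at $r/\sigma\approx8.3$. By (1), valid certificates at that ratio either all carry one label or use more than $10^{15}$ samples per sensor.

## 3 Hardness of Matching the Ideal Certificate

### 3.1 Hardness for the Original Classifier

A routine reduction shows why the classifier has to change.

**Proposition 1.** *Fix $\gamma\in(0,1]$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm distinguishes the following cases for circuit pipelines with halfspace sensors:*

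1. *label $0$ has marginal $1$ throughout $\mathrm{Box}_r(x)$;*
2. *$R\circ u$ predicts $1$ somewhere within distance $\gamma r$ of $x$.*

*Proof.* Given a formula on $k$ variables, take $d=k$, $x=0$ and $\sigma_i=r=1$. Use $m$ copies of each sensor $\mathbf 1[z_j>0]$, with $m$ odd. The circuit applies the formula to the $k$ majorities of the copies.

An unsatisfiable formula gives case 1. Suppose instead that $w\in\{\pm1\}^k$ satisfies it. At the input $\gamma w/(2\sqrt k)$, each bit in group $j$ agrees with $w_j$ with probability $1/2+\Omega(\gamma/\sqrt k)$. For a suitable $m=O(k\ln(2k)/\gamma^2)$, all majorities agree with $w$ with probability at least $2/3$. This gives case 2. ∎

### 3.2 Hardness for Every Black-Box Defense

**Definition 2 (Black-box defense).** Fix the sensors and $r$. A defense with ratio $\gamma$ assigns a classifier $G_R$ to every $R$ and provides a randomized procedure. On input $x$, the procedure makes at most $N$ adaptive calls to $R$, at points of a fixed countable set such as $\mathbb Q^n$. For all $R,x,y$ it satisfies:

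* *Completeness.* If $(x,y)$ is ideally certified at radius $r$, it returns $y$ with probability at least $2/3$.
* *Soundness.* Unless $G_R\equiv y$ within distance $\gamma r$ of $x$, it returns $y$ with probability at most $1/3$.

The procedure knows the sensors exactly and has unlimited time. The classifier $G_R$ need not be computable. Here $R$ ranges over all maps, not only over MLNs.

**Theorem 1 (Necessary inference calls).** *For every $r$ and $B$, there are $n$ halfspace sensors in dimension $\lceil\ln^2n\rceil$ on which every defense with two labels and ratio $\gamma\le1$ has*
$$N\ge\tfrac14\,n^{(1-o(1))\gamma^2}.$$
*The $o(1)$ term tends to zero as $n\to\infty$, uniformly in $\gamma$.*

*Proof sketch.* Runs at two inputs less than $2\gamma r$ apart must have overlapping query distributions. Otherwise one $R$ makes them certify different labels. For suitable sensors, each query lies in the boxes of only a small volume of inputs. A heat-kernel estimate then bounds the average overlap. Appendix A gives the proof.

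## 4 Certifying the Pipeline by Noise Splitting

### 4.1 Estimating Scores from One Noisy Input

We want a function of $x+\tau\xi$ whose value lies in $\mathrm{Box}_r(x)$. The obvious choice $u(x+\tau\xi)$ fails. For example, let $h$ be the indicator of the ball of radius $\sigma\sqrt d$ around $x$. Then $u(x)$ is close to $0$, while $u(x+\tau\xi)\to-\infty$ in probability as $d\to\infty$. This is the shrinking effect studied in [8].

We therefore remove from each sensor exactly the variance that is added outside it.

**Lemma 1 (Noise splitting).** *Let $\sigma^2=s^2+\tau^2$ with $s,\tau>0$, and put*
$$u=\sigma\Phi^{-1}(P_{\sigma^2}h),\qquad v=s\,\Phi^{-1}(P_{s^2}h).$$
*Let $K\ge2$, $\ell\le\min\{u(x),K\sigma^2/\tau\}$ and $m\ge\max\{u(x),-K\sigma^2/\tau\}$. Then each of the events*
$$v(x+\tau\xi)\le \ell-\tau K,\qquad v(x+\tau\xi)\ge m+\tau K$$
*has probability at most $\Phi(-K+1/K)$.*

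For a halfspace, $v(x+\tau\xi)-u(x)$ is exactly $\mathcal N(0,\tau^2)$. The lemma says that every sensor obeys the same tail bound up to a constant factor, even though $v$ can be biased.

The proof is in Appendix B. By Gaussian isoperimetry, a heavier lower tail at one threshold forces a heavier lower tail at every larger threshold. This contradicts the identity $P_{\tau^2}P_{s^2}=P_{\sigma^2}$.

### 4.2 Compiling the Pipeline

Given $r>0$ and $K\ge2$ with $K>B$, set $\tau=r/K$. Call sensor $i$ *active* if $r\le\sigma_iB$, in which case $\tau<\sigma_i$. For active sensors define
$$s_i=\sqrt{\sigma_i^2-\tau^2},\qquad v_i=s_i\Phi^{-1}(P_{s_i^2}h_i).$$
Set $v_i\equiv0$ for the other sensors. The *compiled base classifier* is $f=R\circ v$. It does not depend on the input being certified.

**Theorem 2 (Compilation).** *For every pipeline and every pair $(x,y)$ that is ideally certified at radius $r$,*
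$$\Pr[f(x+\tau\xi)\ne y]\le 2n\,\Phi(-K+1/K).$$
*In particular, let $N\ge N_0$ and $K=K_N:=\sqrt{2\ln(6nN/\alpha)}$. With probability at least $1-\alpha$, $\mathrm{Certify}(f,\tau,N)$ returns $y$ with radius*
$$r\,\frac{B_N}{K_N}=(1-o(1))\,r\sqrt{\frac{\ln N}{\ln(nN)}}.$$
*For fixed $\alpha$, the $o(1)$ term tends to zero as $N\to\infty$, uniformly in $n$, $d$, the sensors and $R$.*

*Proof.* For an active sensor, $\sigma_iB\le K\sigma_i^2/\tau$. So Lemma 1 applies with $\ell=\min\{u_i(x),\sigma_iB\}$ and $m=\max\{u_i(x),-\sigma_iB\}$. Since $\tau K=r$, the value $v_i(x+\tau\xi)$ leaves its interval with probability at most $2\Phi(-K+1/K)$. The interval of an inactive sensor contains $v_i=0$. As $R\equiv y$ on the box, a union bound proves the first claim.

For $K=K_N$ we have
$$2n\Phi(-K+1/K)\le n\,e^{1-K^2/2}\le\frac{\alpha}{2N}. \tag{2}$$
Hence all $N+1$ samples receive label $y$ with probability at least $1-\alpha$. The returned radius is then $\tau B_N$, and (1) gives its asymptotic value. ∎

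For example, with $n=25$, $N=10^5$ and $\alpha=10^{-3}$, the guaranteed ratio exceeds $0.55$.

*Implication.* Theorem 2 gives a defense in the sense of Definition 2, since rounding queries to a fine grid costs an arbitrarily small fraction of the radius. Theorem 1 limits every defense to ratio $(1+o(1))\sqrt{\ln(4N)/\ln n}$. As $N\to\infty$, noise splitting is therefore optimal up to a factor $1+o(1)$ when $N=n^{o(1)}$, and up to $\sqrt2+o(1)$ when $N\le n$.

### 4.3 An Approximation Scheme

The expectations defining $v$ can be sampled inside the base classifier. Since $\mathrm{Certify}$ is sound for every randomized base classifier, these inner estimates need no confidence intervals of their own.

**Algorithm 1 (Certification by noise splitting).**

*Input:* the sensors, an oracle for $R$, an input $x$, and parameters $r,\varepsilon,N,M$.

1. Set $\tau=(1-\varepsilon/2)r/K_N$, and set $s_i=\sqrt{\sigma_i^2-\tau^2}$ for each active sensor.
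2. Define the randomized classifier $\hat f(z)=R(\hat v)$ as follows.
   * For an inactive sensor, let $\hat v_i=0$.
   * For an active sensor, let $\hat q_i$ be the average of $M$ fresh samples of $h_i(z+s_i\xi)$. Let $\hat v_i$ be $s_i\Phi^{-1}(\hat q_i)$ clipped to $[-\sigma_iB,\sigma_iB]$.
3. Run $\mathrm{Certify}(\hat f,\tau,N)$ at $x$.

**Theorem 3 (Approximation scheme).** *Let $\varepsilon\in(0,1)$ and $\sigma=\max_i\sigma_i$. For a suitable absolute constant $C$, take*
$$N=N_0^2+\Big\lceil\Big(\frac{n}{\alpha\varepsilon}\Big)^{C/\varepsilon}\Big\rceil,\qquad M=\Big\lceil128\Big(\frac{\sigma N_0}{\varepsilon r}\Big)^2\ln\frac{4nN}{\alpha}\Big\rceil .$$
*Algorithm 1 makes $N+1$ inference calls and at most $nM(N+1)$ sensor evaluations. At every input, it returns an invalid certificate for the smoothing of $\hat f$ with probability at most $\alpha$. If $(x,y)$ is ideally certified at radius $r$, it returns $y$ with radius at least $(1-\varepsilon)r$, with probability at least $1-2\alpha$.*

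The proof is in Appendix C.

**Approximate inference.** Soundness holds with any inference routine in place of $R$. Completeness uses only that the routine returns $y$ at the sampled points of the box.

Suppose that the marginal of $y$ is at least $1/2+\Delta$ on the box. It then suffices to estimate marginals within $\Delta/2$, with failure probability $\alpha/(2N)$ per call. This adds at most $\alpha$ to the failure probability. For circuit pipelines, $O(\Delta^{-2}\ln(N/\alpha))$ circuit evaluations give such an estimate. So for fixed $\varepsilon$, the pipelines of Proposition 1 can be certified after compilation in polynomial time, with no oracle.

## 5 Comparison with Vanilla Smoothing

The compiled classifier is an ordinary smoothed classifier. On every data distribution, its expected certified accuracy at radius $rB_N/K_N$ is at least $1-\alpha$ times the pipeline's ideal certified accuracy at radius $r$. We now show that no other base classifier can improve this guarantee.

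**Task.** The input is uniform on $\{-1,1\}^n$. Its label is the parity of the number of positive coordinates.

**Theorem 4 (Tightness).** *Fix $\alpha$ and $\varepsilon>0$. Let $N\to\infty$ and $N_0/\ln(2n)\to\infty$.*

*(a) A pipeline with $n$ halfspace sensors and an MLN with $n$ rules of arity at most three certifies the correct label at radius $1-o(1)$. It does so at each data point with probability at least $1-\alpha$, using $N_0$ samples per sensor.*

*(b) For every base classifier $f$ and every $\tau$, the expected certified accuracy of $\mathrm{Certify}(f,\tau,N)$ is at most $1/2+\alpha+o(1)$ at radius*
$$\gamma=(1+\varepsilon)\sqrt{\ln N/\ln(nN)}.$$

*Proof sketch.* The pipeline tolerates a few sampling errors in each sensor. For vanilla smoothing, an error in any one of the $n$ coordinates changes the parity. Appendix D gives the proof.

Theorems 2 and 4 together show that, for $N\ge N_0\gg\ln(2n)$, the worst-case advantage of the pipeline in certified radius is
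$$(1+o(1))\sqrt{1+\frac{\ln n}{\ln N}}.$$

Suppose vanilla smoothing receives $N=nN_0$ samples, the pipeline's total number of sensor evaluations. Then the advantage is at most $\sqrt2+o(1)$, and this value is attained when $N_0=\lceil\ln^2n\rceil$. Theorem 4 also shows that Gaussian smoothing needs the exponent $\Theta(1/\varepsilon)$ of $n$ in Theorem 3.

These statements compare what the two architectures can certify. The compiled base classifier contains the same rules as the pipeline and costs more to evaluate than one sensor. Knowledge may therefore still help greatly in *finding* a good base classifier.

## 6 Related Work

**Certifying learning with reasoning.** The pipeline, its box certificate and the inference-oracle question are due to Yang et al. [1]. COLEP [5] propagates intervals through probabilistic circuits. Manginas et al. [4] apply interval bound propagation after knowledge compilation.

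CARE [6] is closest to our algorithm. It smooths a complete learning-and-reasoning model and permits approximate inference, but it proves no comparison with the box certificate. Ensembling before and after smoothing is studied in [7] for particular ensemble rules. Theorem 2 compares the two orders for every rule.

**Limits of smoothing.** The lower bounds in [9, 10] concern the dependence of $\ell_p$ certificates on the input dimension for $p>2$. Ours concern $\ell_2$ and the number of sensors, and Theorem 1 also covers methods other than smoothing.

**Gaussian analysis.** Following the probit of a function along a Gaussian semigroup is a known technique in isoperimetry [11, 12, 13]. Lemma 1 uses this viewpoint together with the Gaussian isoperimetric inequality [14]. The comparison of two posterior samples in Appendix D is the classical one from nearest-neighbor analysis [15].

## 7 Conclusions

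For Gaussian-smoothed sensors and $\ell_2$ perturbations, inference calls suffice to recover almost the full radius of an exact box verifier, provided that the classifier may be compiled for a target radius. The same construction determines the worst-case advantage of the pipeline over vanilla smoothing.

Two questions remain open. First, for fixed $\gamma<1$ and fixed $N_0$, the optimal number of calls over all black-box defenses lies between $n^{\gamma^2-o(1)}$ and $n^{\gamma^2/(1-\gamma^2)+o(1)}$. Second, our worst-case inner sample size $M$ is large, and we have not tested how far it can be reduced in practice.

## A Hardness for Black-Box Defenses

**Lemma 2.** *Let $F\ge0$ be in $L^2(\mathbb R^d)$. Suppose it vanishes outside a set whose volume is at most that of a ball of radius $\rho$. Then*
$$\|P_tF\|_2\le\exp\Big(-\frac{d^2t}{8(\rho^2+dt)}\Big)\|F\|_2 .$$

*Proof.* We have $\|P_tF\|_2^2=\langle F,P_{2t}F\rangle$. By the Riesz rearrangement inequality [16, Theorem 3.7], replacing $F$ by its symmetric decreasing rearrangement does not decrease this quantity. It also preserves $\|F\|_2$. So assume that $F$ vanishes for $\|x\|>\rho$.

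For any positive function $g$,
$$2F(x)F(x')\le F(x)^2\frac{g(x')}{g(x)}+F(x')^2\frac{g(x)}{g(x')}.$$
Integrating against the heat kernel gives $\langle F,P_{2t}F\rangle\le\int F^2\,(P_{2t}g)/g$.

Take $g(x)=\exp(-b\|x\|^2/(4t))$ with $b=dt/\rho^2$. For $\|x\|\le\rho$,
$$\frac{P_{2t}g(x)}{g(x)}=(1+b)^{-d/2}\exp\Big(\frac{b^2\|x\|^2}{4t(1+b)}\Big)\le\exp\Big(-\frac{db}{4(1+b)}\Big),$$
where we used $\ln(1+b)\ge b/(1+b)$. Taking square roots proves the lemma. ∎

### Proof of Theorem 1

*Sensors.* Let $n$ be large and $d=\lceil\ln^2n\rceil$. Define $c>0$ by
$$\big(1-(c+2/d)^2\big)^{d/2}=2d^3/n.$$
Then $c\to0$ and $c^2d=(2-o(1))\ln n$.

For a uniform unit vector $a$ and a fixed unit vector $w$, the density of $\langle a,w\rangle$ at $s\in[-1,1]$ is at least $\frac12(1-s^2)^{d/2}$. Hence $\Pr[\langle a,w\rangle\ge c+1/d]\ge d^2/n$. The sphere has a $(1/d)$-net with at most $(3d)^d$ points, and $(3d)^de^{-d^2}<1$. A union bound over the net gives unit vectors $a_1,\dots,a_n$ such that
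$$\max_i\langle a_i,w\rangle\ge c\|w\|\quad\text{for all }w\in\mathbb R^d. \tag{3}$$

Let $h_i(x)=\mathbf 1[\langle a_i,x\rangle>0]$, so that $u_i(x)=\langle a_i,x\rangle$. Let $Q=[0,dr]^d$, and choose the noise levels so that $|u_i|\le\sigma_iB$ on $Q$. Then $\mathrm{Box}_r(x)=u(x)+(-r,r)^n$ for $x\in Q$.

For a query $z$, let $S_z=\{x\in Q:z\in\mathrm{Box}_r(x)\}$. By (3), its diameter is at most $2r/c$. By the isodiametric inequality, its volume is at most that of a ball of radius $\rho=r/c$.

*Overlap.* For $x\in S_z$, let $\mu_z(x)$ be the probability that the procedure queries $z$ on input $x$ with oracle $\mathbf 1_{\mathrm{Box}_r(x)}$. For $x'\in Q$, let $\nu_z(x')$ be the probability that it queries $z$ on input $x'$ with the zero oracle. Extend both functions by zero. Then $\sum_z\mu_z\le N$ and $\sum_z\nu_z\le N$ pointwise.

We claim that, for $x,x'\in Q$ with $\|x-x'\|<2\gamma r$,
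$$\sum_z\min\{\mu_z(x),\nu_z(x')\}\ge\tfrac13. \tag{4}$$

Suppose not. Put $R(z)=\mathbf 1[\mu_z(x)>\nu_z(x')]$ on the query set and $R=0$ elsewhere. Replace each of the two oracles by $R$, keeping the random coins fixed.

The run at $x$ changes only if the original run queries some $z\in\mathrm{Box}_r(x)$ with $\mu_z(x)\le\nu_z(x')$. The run at $x'$ changes only if the original run queries some $z$ with $\mu_z(x)>\nu_z(x')$. Each event has probability at most the sum in (4), which is less than $1/3$.

Both original runs satisfy completeness. So with oracle $R$, the procedure returns $1$ at $x$ and $0$ at $x'$, each with probability more than $1/3$. Soundness forces $G_R$ to take both values at the midpoint. This contradiction proves (4).

*Averaging.* Draw $x$ uniformly from $Q$ and put $x'=x+\sqrt t\,\xi$, where $dt=4\gamma^2r^2(1-d^{-1/4})$. By Chebyshev's inequality, $\|x-x'\|<2\gamma r$ with probability $1-o(1)$. Also $\Pr[x'\notin Q]\le\sqrt t/r\le2/\sqrt d$.

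Let $\theta$ be the factor in Lemma 2. We use (4), the bound $\min\{a,b\}\le\sqrt{ab}$, Lemma 2 and Cauchy–Schwarz to obtain
$$\frac14\le\frac1{\operatorname{vol}Q}\sum_z\big\langle P_t\sqrt{\mu_z},\sqrt{\nu_z}\big\rangle\le\frac{\theta}{\operatorname{vol}Q}\sum_z\|\sqrt{\mu_z}\|_2\|\sqrt{\nu_z}\|_2\le\theta N .$$
Since $dt/\rho^2\le4c^2\to0$,
$$\ln(1/\theta)=(1-o(1))\,\gamma^2c^2d/2=(1-o(1))\,\gamma^2\ln n .\qquad∎$$

## B The Noise-Splitting Inequality

### Proof of Lemma 1

Replacing $h$ by $1-h$ negates $u$ and $v$, so it suffices to bound the lower tail. Put
$$W=\frac{v(x+\tau\xi)-\ell}{\tau},\qquad F(z)=\Pr[W\le z].$$
Suppose for contradiction that $F(-K)>\Phi(-K+1/K)$.

*Step 1: isoperimetry.* The Gaussian isoperimetric inequality [14] says that the $b$-neighborhood of a set of Gaussian measure at least $\Phi(a)$ has measure at least $\Phi(a+b)$. By Fact 1, $W$ is a 1-Lipschitz function of $\xi$. Hence
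$$F(z)\ge\Phi(z+1/K)\quad\text{for all }z\ge-K. \tag{5}$$

*Step 2: the semigroup identity.* Let $Z$ be a standard normal variable. Since $P_{\tau^2}P_{s^2}=P_{\sigma^2}$ and $u(x)\ge\ell$,
$$\mathbb E\,\Phi\Big(\frac{\ell+\tau W}{s}\Big)=\Phi\Big(\frac{u(x)}\sigma\Big)\ge\Phi\Big(\frac\ell\sigma\Big)=\mathbb E\,\Phi\Big(\frac{\ell+\tau Z}{s}\Big).$$
Let $k_\ell(z)=(\tau/s)\,\varphi((\ell+\tau z)/s)$. The two expectations equal $\int k_\ell(1-F)$ and $\int k_\ell(1-\Phi)$, respectively. Thus $\int k_\ell F\le\int k_\ell\Phi$. Using (5) on $[-K,\infty)$ and $F\ge0$ elsewhere, we get
$$\int_{-K}^\infty k_\ell(z)\big(\Phi(z+1/K)-\Phi(z)\big)\,dz\le\int_{-\infty}^{-K}k_\ell(z)\,\Phi(z)\,dz. \tag{6}$$

*Step 3: reduction to the extreme case.* Let $\ell^*=K\sigma^2/\tau\ge\ell$. The ratio $k_{\ell^*}/k_\ell$ is proportional to $\exp(-(\ell^*-\ell)\tau z/s^2)$, so it is nonincreasing. Let $\kappa$ be its value at $-K$. Replacing $k_\ell$ by $k_{\ell^*}$ multiplies the left side of (6) by at most $\kappa$ and the right side by at least $\kappa$. So (6) also holds with $k_{\ell^*}$.

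*Step 4: comparison of the two sides.* Completing the square shows that $k_{\ell^*}\varphi$ is proportional to the density of $-K+\omega Z$, where $\omega=s/\sigma<1$. This density has equal mass on the two sides of $-K$. We also have
$$\frac{\Phi(z)}{\varphi(z)}<\frac1K\quad(z\le-K),\qquad\frac{\Phi(z+1/K)-\Phi(z)}{\varphi(z)}=\int_0^{1/K}e^{-zy-y^2/2}\,dy .$$
Inequality (6) with $k_{\ell^*}$ therefore implies
$$\int_0^{1/K}\mathbb E\,e^{(K-\omega|Z|)y-y^2/2}\,dy<\frac1K .$$
By Jensen's inequality, the integrand is at least $e^{y(K-1-y/2)}$. This is at least $1$, because $K\ge2$ and $0\le y\le1/2$. So the integral is at least $1/K$, a contradiction. ∎

## C Analysis of Algorithm 1

### Proof of Theorem 3

The operation counts are immediate, and soundness is that of $\mathrm{Certify}$. For completeness, let $(x,y)$ be ideally certified at radius $r$.

*Outer samples.* Define $v_i=s_i\Phi^{-1}(P_{s_i^2}h_i)$ with the values $s_i$ of Algorithm 1. By Lemma 1 and (2), the following holds with probability at least $1-\alpha$: at all $N+1$ outer samples, every active $v_i$ lies in the $i$-th interval of $\mathrm{Box}_{(1-\varepsilon/2)r}(x)$.

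That interval has its lower end below $\sigma_iB$ and its upper end above $-\sigma_iB$. It therefore also contains $v_i$ clipped to $[-\sigma_iB,\sigma_iB]$.

*Inner samples.* Since $N\ge N_0^2$, (1) gives $K_N^2\ge2B^2$. For an active sensor, it follows that $\tau\le\sigma_i/\sqrt2$ and $s_i\ge\sigma_i/\sqrt2$.

Let $\Lambda_i(q)$ be the clipped value of $s_i\Phi^{-1}(q)$, and put $\psi(q)=\sqrt q-\sqrt{1-q}$. For $|t|\le\sigma_iB/s_i\le\sqrt2B$,
$$\frac{d}{dt}\psi(\Phi(t))\ge\frac{\varphi(t)}{2\sqrt{\Phi(-|t|)}}\ge\frac{e^{-t^2/4}}{2\sqrt\pi}\ge\frac1{4N_0}.$$
Outside this range $\Lambda_i(\Phi(t))$ is constant on each side. Consequently,
$$|\Lambda_i(q')-\Lambda_i(q)|\le4\sigma N_0\,|\psi(q')-\psi(q)|.$$

Let $\hat q$ be the average of $M$ independent $[0,1]$ variables with mean $q$. Hoeffding's inequality [17, Theorem 1] bounds the probability that $\hat q$ deviates as far as $a$, on either given side of $q$, by $e^{-M\,\mathrm{KL}(a\|q)}$. The Bernoulli divergence satisfies
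$$\mathrm{KL}(a\|q)\ge(\sqrt a-\sqrt q)^2+(\sqrt{1-a}-\sqrt{1-q})^2\ge\tfrac12(\psi(a)-\psi(q))^2.$$
Thus $\Pr[|\psi(\hat q)-\psi(q)|\ge\zeta]\le2e^{-M\zeta^2/2}$.

For $\zeta=\varepsilon r/(8\sigma N_0)$, this is at most $\alpha/(2nN)$. So with probability at least $1-\alpha$, every active $\hat v_i$ at every outer sample is within $\varepsilon r/2$ of the clipped $v_i$.

*Radius.* When both events hold, all $N+1$ queries lie in $\mathrm{Box}_r(x)$ and receive label $y$. The returned radius is then $(1-\varepsilon/2)rB_N/K_N$. By (1),
$$\frac{B_N}{K_N}\ge1-O\Big(\frac{\ln(n/\alpha)+\ln\ln N}{\ln N}\Big).$$
This is at least $1-\varepsilon/2$ when $C$ is large enough. ∎

## D The Parity Task

### Proof of Theorem 4(a)

Use the sensors $h_i(z)=\mathbf 1[z_i>0]$, so that $u_i(x)=x_i$. Let $b_i$ be the Boolean variable of sensor $i$. Add the hard rules $y_1=b_1$ and $y_i=y_{i-1}\oplus b_i$ for $i\ge2$. Then
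$$\Pr[y_n=1]=\tfrac12\Big(1-\prod_i(1-2p_i)\Big).$$
The prediction is therefore the parity of the number of positive scores. It is constant on any box whose intervals all avoid $0$.

Put $L=3\ln(2n/\alpha)$, and choose a common noise level $\sigma$ with $\Phi(-1/\sigma)=L/N_0$. By the Chernoff bound, all sensors make at most $2L$ errors, except with probability $ne^{-L/3}\le\alpha$.

A binomial variable with mean $4L$ is at most $2L$ with probability at most $e^{-L/2}\le\alpha/(2n)$. Hence the Clopper–Pearson bounds at level $\alpha/(2n)$ put every error rate at or below $4L/N_0$. The certified radius is at least
$$\frac{\Phi^{-1}(1-4L/N_0)}{\Phi^{-1}(1-L/N_0)}=1-o(1).\qquad∎$$

### Proof of Theorem 4(b)

Put $t=\gamma/\tau$. If $t>B_N$, no radius of at least $\gamma$ is ever returned. So by (1) we may assume $t^2\le2\ln N$.

Let $S$ be the set of data points $x$ at which $f(x+\tau\xi)$ is wrong with probability at most $\Phi(-t)$. A point outside $S$ receives its correct label with radius at least $\gamma$ with probability at most $\alpha$. Suppose that $S$ has density $1/2+\delta$ with $\delta>0$. It suffices to prove that $\delta=o(1)$.

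For any coupling of two uniform data points,
$$\Pr[x\in S,\ x'\in S]\ge2\delta. \tag{7}$$
Applying (7) to a random edge of the cube gives a point $x_0\in S$ with $k\ge2\delta n$ neighbors in $S$.

Neighbors have opposite labels and are at distance $2$. The smoothed classifier is correct within distance $\gamma$ of each point of $S$, so $\gamma\le1$. By the definition of $\gamma$, this gives $\ln n\ge\varepsilon\ln N$. Hence $n\to\infty$ and $\gamma^{-2}=O(\ln n/\ln N)$.

*Case 1: $t\le(\ln N)^{1/4}$.* Compare $\mathcal N(x_0,\tau^2I)$ with the uniform mixture of the Gaussians centered at the $k$ neighbors. The shifts are orthogonal. So the $\chi^2$ divergence of the mixture from $\mathcal N(x_0,\tau^2I)$ is $(e^\mu-1)/k$, where $\mu=4t^2/\gamma^2$.

The classifier $f$ distinguishes these two distributions, so their total variation distance is at least $1-2\Phi(-t)\ge\min\{t,1\}/2$. Total variation is at most $\frac12\sqrt{\chi^2}$. Therefore
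$$k\le\frac{\mu e^\mu}{\min\{t,1\}^2}=4\max\{t,1\}^2\gamma^{-2}e^\mu .$$
In this case $\max\{t,1\}^2\gamma^{-2}=o(\ln n)$. Thus $k\le n^{o(1)}$ and $\delta=o(1)$.

*Case 2: $t>(\ln N)^{1/4}$.* Draw $x$ uniformly and put $z=x+\tau\xi$. Draw $x'$ from the posterior of $x$ given $z$, conditionally independently of $x$. Then $(x',z)$ has the same law as $(x,z)$.

By symmetry and independence of the coordinates, the events $\{x_i\ne x_i'\}$ are independent of one another and of $x$. Let $\pi=\Pr[x_i=1\mid z_i]$. Their common probability $q'$ satisfies
$$\tfrac12\ge q'=\mathbb E[2\pi(1-\pi)]\ge\mathbb E\min\{\pi,1-\pi\}=\Phi(-t/\gamma)=:q.$$
The two labels therefore differ with probability
$$\tfrac12\big(1-(1-2q')^n\big)\ge\tfrac14\min\{1,nq\}.$$

Conditioned on this event, both points remain uniform, so (7) applies. When the labels differ, $f(z)$ is wrong for at least one of the two points. The definition of $S$ now gives
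$$2\delta\cdot\tfrac14\min\{1,nq\}\le2\Phi(-t).$$

We have $\Phi(-t)\to0$, so it remains to bound $\Phi(-t)/(nq)$. For $a\ge1$, $\varphi(a)/(2a)\le\Phi(-a)\le\varphi(a)/a$. Using $\gamma\le1$ and $t^2\le2\ln N$, we obtain
$$\frac{\Phi(-t)}{nq}\le\frac{2}{\gamma n}\,e^{t^2(\gamma^{-2}-1)/2}\le\frac2\gamma\,(nN)^{(1+\varepsilon)^{-2}-1}.$$
The right side tends to zero because $1/\gamma\le\sqrt{\ln(nN)}$. Hence $\delta=o(1)$. ∎
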